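# Exact Minimax Rates for Optimal Trees with Parameter Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression trees with a linear model in each leaf describe how effects vary between subgroups. Xie, Giorgio and Wang (2026) proved a risk bound of order $2^Kp\log^3(N)/N$ for the globally optimal tree of depth $K$, fitted to $N$ observations of $p$ covariates. We determine the minimax risk under their assumptions, up to constants, for all $N$, $p$ and $K\ge1$, and show that the norm-constrained optimal tree attains it. We do the same for every level of parameter fusion, which their bound does not reflect. Strong fusion replaces the exponential dependence on depth by a linear one. The upper bounds hold for every covariate distribution, allow $p$ to be nearly exponential in the leaf size, and remain exact under heavy-tailed noise. For sub-Gaussian noise, hold-out validation adapts to the unknown level of fusion at no cost in rate.

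## 1 INTRODUCTION

### 1.1 Motivation and Challenges

A subgroup analysis has two unknowns: the groups, and the regression model inside each group. Xie et al. (2026) estimate both with one globally optimal tree whose leaves may share, or *fuse*, coefficients. Their main result (Theorem 4.2 there) assumes covariates in $[0,1]^p$, a true tree of depth $K$ with $\ell_1$-bounded coefficients, and noise with a sub-Gaussian tail. It states that

$$
\mathbb E\|\hat f-f^*\|_2^2\le C\,\frac{2^K\log^2(N)\,\{(p+1)\log N+\log p\}}{N}.\tag{1}
$$

This leaves three questions open.

(i) *Which logarithms are necessary?* The bound exceeds the parametric rate $2^Kp/N$ by a factor $\log^3N$. Part of this factor may be the true price of an unknown partition.

(ii) *What happens when a leaf has fewer observations than covariates?* This can occur in small studies, and (1) is then uninformative.

(iii) *How much does fusion help?* The right side of (1) is the same whether the leaves share almost all coefficients or none.

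### 1.2 Our Solution and Contributions

We answer all three questions with matching upper and lower bounds (Theorems 4.1 and 4.2).

**The exact rate under the assumptions of (1):** Put $\bar n=N/2^K\ge1$. For $K\ge2$, both the minimax risk and the worst-case risk of the optimal tree are of order

$$
\min\Big\{1,\ \sqrt{\frac{\log(1+p^2/\bar n)}{\bar n}}\,\log\Big(e+\frac{\bar n}{p^2}\Big)+\frac{\log^2(e\bar n)}{\bar n}\Big\}.
$$

This improves (1) by a factor of order at least $\min(p,\log N)\log N$, and polynomially once $p$ exceeds $\sqrt{\bar n}$ by a polynomial factor. If the noise is sub-Gaussian *given the covariates*, each term loses one more logarithm. We also find the exact rates for $K=1$ and for polynomial tails.

**The exact value of fusion:** We find the minimax risk when about $s$ leaf coefficients depart from shared values, for every $s$. For example, take conditionally sub-Gaussian noise, $K\ge2$, $p\le\sqrt N$ and $s=1$. The rate is then $\{p+\min(K,p)\log N\}/N$, and the factor $2^K$ disappears.

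### 1.3 Related Literature

The closest result besides (1) is that of Xu, Ghosh and Tan (2026). For optimal trees with $L$ constant leaves, random design and conditionally sub-Gaussian noise, they prove oracle inequalities with remainder $L\log(Np)/N$. Their leading constant can be taken near one, which ours cannot. They do not treat linear leaves or fusion, and they note that their heavy-tailed rates fall short of minimax optimality. Lefakis et al. (2019) allow $\ell_1$-constrained linear leaves and obtain generalization bounds on the slower scale $\sqrt{L/N}$. Chatterjee and Goswami (2021) bound the in-sample risk of piecewise polynomial trees on a lattice of fixed dimension. For step functions on the line, Gao, Han and Zhang (2020) found an iterated logarithm for two pieces and a full logarithm for three or more. The same distinction separates $K=1$ from $K\ge2$ here.

For a single leaf, the rate $\sqrt{\log(1+p^2/N)/N}$ is that of convex aggregation (Tsybakov, 2003). Lecué (2013) and Bellec (2019) showed that least squares attains it, using Maurey's sampling argument, which we also use. Li and Li (2026) study fusion across *known* groups with Gaussian design. They relate pairwise differences to the number of exceptional coefficients, as in (3) below, and obtain a term analogous to our $D$. In our problem the groups are unknown, and fusion also changes the cost of finding them.

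Han and Wellner (2019) and Kuchibhotla and Patra (2022) analyze least squares with heavy-tailed errors under general entropy conditions. Our upper bound uses the offset processes of Liang, Rakhlin and Sridharan (2015), applied separately to each scale of the noise.

## 2 PROBLEM SETUP

We observe $N$ independent copies of $(Z,Y)$, where

$$
Z\in[0,1]^p,\qquad Y=f^*(Z)+\epsilon,\qquad \mathbb E[\epsilon\mid Z]=0.
$$

The law of $Z$ is arbitrary, and $\|f\|_2^2=\mathbb Ef(Z)^2$.

Fix $K\ge1$ and put $L=2^K$. A *tree* is a complete binary tree of depth $K$ whose internal nodes carry rules $z_j<b$, with $j\in[p]$ and $b\in\mathbb R$. Leaves may be empty, so shallower trees are included. Let $\pi(z)\in[L]$ be the leaf reached by $z$. A matrix $\Gamma\in\mathbb R^{L\times p}$ with rows $\gamma_v$ defines the function $z\mapsto\gamma_{\pi(z)}^\top z$.

The fusion penalty of Xie et al. (2026) is $\operatorname{pen}(\Gamma)=\#\{(j,v,v'):\gamma_{vj}\ne\gamma_{v'j}\}$. For an integer $1\le s\le Lp$, define

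$$
\mathcal F_s=\Big\{z\mapsto\gamma_{\pi(z)}^\top z:\ \pi\text{ comes from a tree},\ \max_v\|\gamma_v\|_1\le B,\ \operatorname{pen}(\Gamma)\le2Ls\Big\}.\tag{2}
$$

At $s=Lp$ the last constraint is vacuous, and $\mathcal F_{Lp}$ is the class in (1). Xie et al. also specify an interaction order, which does not enter (1) and is no restriction when it equals $p$.

To interpret $s$, let $e_j$ count the entries of column $j$ that differ from its most frequent value, and put $e(\Gamma)=\sum_je_j$. A column whose values have multiplicities $n_c$ contributes $L^2-\sum_cn_c^2$ to the penalty. Since $(L-e_j)^2\le\sum_cn_c^2\le L(L-e_j)$,

$$
L\,e(\Gamma)\le\operatorname{pen}(\Gamma)\le2L\,e(\Gamma).\tag{3}
$$

So, up to a factor of two, $s$ is the permitted number of exceptional coefficients.

We work under one of two noise assumptions.

**Assumption C (Conditional tail).** $\mathbb E[e^{\lambda\epsilon}\mid Z]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$.

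**Assumption M (Marginal tail).** $\mathbb P(|\epsilon|\ge\sigma u)\le G(u)$ for all $u>0$. Here $G$ is nonincreasing with values in $(0,1]$, and $\log G(e^x)$ is concave on $x\ge0$. Moreover, for some $\nu>2$, we have $G(2u)\le2^{-\nu}G(u)$ for all $u\ge1$.

The hypothesis of (1) is Assumption M with $G(u)=e^{-u^2/2}$, for which $\nu=2.1$ works. Another example is $G(u)=\min(1,u^{-\nu})$.

## 3 METHODOLOGY

The *fused optimal tree with budget $s$* is any measurable choice of

$$
\hat f_s\in\arg\min_{f\in\mathcal F_s}\sum_{i=1}^N\{Y_i-f(Z_i)\}^2.
$$

A minimizer exists because the sample has finitely many partitions and the admissible matrices form a compact set. In the mixed-integer program of Xie et al. (2026), the budget is one linear constraint on the fusion indicators. The estimator $\hat f_{Lp}$ is the unpenalized optimal tree analyzed in the proof of (1).

**The norm constraint.** That proof uses $\|\hat\gamma_v\|_1\le B$, although the program does not impose it. We impose it because some such condition is needed. Let $p=1$, $f^*=0$, $N\ge2$ and $\epsilon\sim\mathcal N(0,\sigma^2)$. Let $Z=1$ with probability $1/N$, and $Z=\eta$ otherwise. With probability at least $1/4$, all $Z_i$ equal $\eta$, and the unsplit tree with slope $\bar Y/\eta$ is an unconstrained minimizer. Its risk is at least $\sigma^2/(4N^2\eta^2)$, which is unbounded as $\eta\to0$.

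**Choosing the budget.** Let $\mathcal S$ consist of $Lp$ and all powers of two up to $\min(Lp,2N)$. Fit $\hat f_s$ for each $s\in\mathcal S$ on the first $\lceil N/2\rceil$ observations. Let $\hat f_{\rm val}$ be the fit with the least squared error on the remaining observations.

## 4 THEORETICAL INVESTIGATION

### 4.1 Notations

The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise. Under Assumption M these constants may depend on $\nu$ and $G(1)$. Put

$$
\ell=\min(s,L),\quad\kappa=\min\{p,\log_2(2L/\ell)\},\quad m=\ell\kappa,\quad D=s\log\frac{e\ell p}{s},\quad A=m\log\frac{ep}{\kappa}.
$$

Up to constants, $\ell$ counts the exceptional leaves and $m$ counts the splits needed to describe them. Let

$$
h(t)=\sqrt{t\log(1+p^2/t)},\qquad
\chi(t)=\begin{cases}\log(1+t),&K\ge2,\\ \log\{1+\log(1+t)\},&K=1,\end{cases}
$$

and

$$
H(t)=h(t)+\min\{\ell h(t/\ell),D\}+A+m\chi(t/m).\tag{4}
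$$

The four terms are the costs of the shared coefficients, the exceptional coefficients, the split variables and the thresholds, at effective sample size $t$.

Under Assumption C, define the rate

$$
\rho_s=\frac{\sigma^2}{N}\min\{t,H(t)\},\qquad t=\frac{NB^2}{\sigma^2}.
$$

Under Assumption M, define instead

$$
\rho_s=\sup_{u\ge1}\frac{\sigma^2u^2}{N}\min\{t(u),H(t(u))\},\qquad t(u)=\frac{NB^2G(u)}{\sigma^2u^2}.
$$

The supremum selects the hardest subpopulation, which has probability $G(u)$ and noise level $\sigma u$.

### 4.2 Theoretical results

#### 4.2.1 Risk bound for the fused optimal tree

**Theorem 4.1 (Upper bound).** *Let $N,p,K\ge1$, $1\le s\le Lp$ and $\sigma\ge B>0$. Under Assumption C or M, for every law of $Z$ and every square-integrable $f^*$,*

$$
\mathbb E\|\hat f_s-f^*\|_2^2\le34\inf_{f\in\mathcal F_s}\|f-f^*\|_2^2+C\rho_s .
$$

*The constant $C$ is universal under Assumption C, and depends only on $\nu$ and $G(1)$ under Assumption M.*

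#### 4.2.2 Minimax lower bound

**Theorem 4.2 (Lower bound).** *For the same parameters and either noise assumption,*

$$
\inf_{\tilde f}\ \sup\ \mathbb E\|\tilde f-f^*\|_2^2\ge c\rho_s,
$$

*where $c>0$ is universal. The infimum is over all estimators. The supremum is over all laws of $(Z,Y)$ that satisfy the assumption and have $f^*\in\mathcal F_s$. Under Assumption C, independent Gaussian noise suffices.*

The restriction $\sigma\ge B$ is harmless if constants may depend on $B$ and $\sigma$, as they do in (1). Apply Theorem 4.1 with $\sigma$ replaced by $\max(B,\sigma)$, and Theorem 4.2 with both parameters replaced by $\min(B,\sigma)$. The minimax risk is then of the order of $\rho_s$ evaluated at $B=\sigma=1$. We use this convention in the rest of this section.

#### 4.2.3 Explicit rates and adaptation

**Corollary 4.3 (No fusion).** *Let $\bar n=N/2^K\ge1$ and $\psi=\sqrt{\log(1+p^2/\bar n)/\bar n}$. The minimax risk over $\mathcal F_{Lp}$ is attained, up to constants, by $\hat f_{Lp}$. Its order is the minimum of $1$ and the entry below.*

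| Noise | $K=1$ | $K\ge2$ |
|---|---|---|
| C | $\psi+\frac{\log\log(e^2\bar n)}{\bar n}$ | $\psi+\frac{\log(e\bar n)}{\bar n}$ |
| M, $G=e^{-u^2/2}$ | $\psi\log(e+\frac{\bar n}{p^2})+\frac{\log(e\bar n)\log\log(e^2\bar n)}{\bar n}$ | $\psi\log(e+\frac{\bar n}{p^2})+\frac{\log^2(e\bar n)}{\bar n}$ |
| M, $G=\min(1,u^{-\nu})$ | $\psi\,(1+\frac{\bar n}{p^2})^{2/(\nu+2)}$ | $\psi\,(1+\frac{\bar n}{p^2})^{2/(\nu+2)}$ |

The second row is the sharp form of (1). It shows that uniform consistency is possible exactly when $2^K\log(ep)=o(N)$, whereas (1) requires $2^Kp\log^3N=o(N)$.

To see the effect of fusion, take Assumption C, $K\ge2$ and $N\ge\ell p^2$. Then $h(N)\asymp h(N/\ell)\asymp p$ and $N/m\ge p$, so (4) gives

$$
\rho_s\asymp\frac{p+s\log(e\ell p/s)+m\log(1+N/m)}{N}.
$$

For $s\ge L$ we have $m=L$, and fusion saves only on coefficients. For $s\ll L$ it also saves on the partition.

The number of *distinct* coefficient values plays no such role. Every function in our lower bounds uses at most two values per column. Restricting each column to two values therefore leaves the rates in Corollary 4.3 unchanged.

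**Corollary 4.4 (Adaptation).** *Let $N\ge2$. Suppose that Assumption C holds, or that Assumption M holds with $G(u)=e^{-u^2/2}$. Then $\mathbb E\|\hat f_{\rm val}-f^*\|_2^2\lesssim\rho_s$ for every $s$ and every $f^*\in\mathcal F_s$.*

## 5 DISCUSSION

The norm-constrained optimal tree is minimax rate-optimal at every depth, dimension and level of fusion, and it needs no knowledge of the noise tail. Our lower bounds concern the worst covariate law, so particular designs may admit faster rates. We have not determined the dependence on $\sigma/B$ as this ratio tends to zero. We also analyze fusion through a budget chosen by validation. Whether the BIC-tuned penalty of Xie et al. (2026) attains the same rates remains open.

## A Proofs of the Theoretical Results

### A.1 Notations and Definitions

Call $\xi$ *1-sub-Gaussian* if $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$ for all $\lambda$. Every centered variable in $[-1,1]$ has this property. Put

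$$
\phi(x)=x\log(1+p/x),\qquad\bar H(t)=\min\{H(t),\sqrt{At}\}.
$$

The functions $\phi,h,\chi,H,\bar H$ are nonnegative, nondecreasing and concave. Hence each is subadditive and satisfies $F(\theta t)\ge\theta F(t)$ for $0\le\theta\le1$. We also use

$$
1\le\kappa\le p,\qquad A\ge\max\{m,\ell\log(ep)\},\qquad s\le D\le\ell p,\qquad\chi(t)\le t.
$$

Let $\ell'=\min(4s,L)$, so that $\ell\le\ell'\le4\ell$. A *labelling* $\tau:[0,1]^p\to\{0,\dots,\ell'\}$ is obtained by marking $\ell'$ leaves of a tree and numbering them from left to right. Points in unmarked leaves receive the label $0$.

### A.2 Lemmas

**Lemma A.1 (Standard tools).**

(a) *Chaining* (Vershynin, 2018, Theorem 8.1.6, integrated). Let $\xi$ have independent 1-sub-Gaussian coordinates. Let $T\ni0$ lie in the centered Euclidean ball of radius $R$, with covering numbers $\mathcal N(T,\eta)$. Then
$$\Big(\mathbb E\sup_{v\in T}\langle\xi,v\rangle^3\Big)^{1/3}\lesssim R+\int_0^R\sqrt{\log\mathcal N(T,\eta)}\,d\eta.$$

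(b) *Contraction* (Meir and Zhang, 2003, Lemma 5). Let $\xi_i$ be independent random signs, and suppose $|a_i(\theta)-a_i(\theta')|\le|b_i(\theta)-b_i(\theta')|$ for all $i,\theta,\theta'$. Then, for any function $c$,
$$\mathbb E\sup_\theta\Big\{c(\theta)+\sum_i\xi_ia_i(\theta)\Big\}\le\mathbb E\sup_\theta\Big\{c(\theta)+\sum_i\xi_ib_i(\theta)\Big\}.$$

(c) *Testing* (Tsybakov, 2009, Theorems 2.2 and 2.5). Suppose $M\ge2$ laws have pairwise Kullback–Leibler divergences at most $(\log M)/16$. Then every test errs, under one of them, with probability at least a universal positive constant.

(d) *Gilbert–Varshamov bound.* For $q\ge2$ and $d\ge1$, there are at least $q^{d/4}$ words in $[q]^d$ with pairwise Hamming distances above $d/8$. This follows by greedy selection, since a ball of radius $d/8$ contains at most $2^{0.55d}q^{d/8}$ words.

**Lemma A.2 (Elementary bounds).** For $t>0$:

(a) $\min_{k\in\mathbb N}\{t/k+\phi(k)\}\le2h(t)+\log(1+p)$.

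(b) $\max_{k\in[k_1]}\min\{t/k,\phi(k)\}\gtrsim\min\{t,h(t),\phi(k_1)\}$ for every integer $k_1\ge1$.

(c) $\min\{t,\log(1+p)\}\le h(t)$.

(d) $\sqrt{\log2}\,\min(p,\sqrt t)\le h(t)\le p$.

(e) $h(\theta t)\le\sqrt{\theta\log_2(2/\theta)}\,h(t)$ if $t\le p^2$ and $0<\theta\le1$.

(f) $H(t)\le5t$ if $t\ge A$.

*Proof.* Put $y=p^2/t$. The inequalities $\min(y,1)\log2\le\log(1+y)\le y$ give (d).

Let $x=t/h(t)$. Then $h(t)=x\log(1+y)$ and $\phi(x)=x\log\{1+\sqrt{y\log(1+y)}\}$. The same inequalities give $h(t)\lesssim\phi(x)\le h(t)$. For (a), take $k=\lceil x\rceil$ and use subadditivity. For (b), take $k=\max\{1,\min(\lfloor x\rfloor,k_1)\}$, which lies between $\frac12\min(x,k_1)$ and $\max(1,x)$. For (c), note that $t\le h(t)$ if $x\le1$, and $\phi(1)\le h(t)$ otherwise.

Part (e) follows from $\log(1+y/\theta)\le\log(1+y)+\log(1/\theta)$ and $y\ge1$. Finally,
$$h(A)\le\ell h(A/\ell)\le\sqrt{A\ell\log(1+p^2)}\le\sqrt2A.$$
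Thus $H(A)\le5A$, and (f) follows by concavity. ∎

**Lemma A.3 (Covering the labellings).** Fix points $z_1,\dots,z_n$ and $0<\alpha\le1$. There is a set of labellings, of log-cardinality $\lesssim A+m\log(e/\alpha)$, such that every labelling differs from one of them on at most $\alpha n$ of the points.

*Proof.* We first show that, on any $n$ points,

$$
\log\#\{(\tau(z_i))_{i\le n}:\tau\text{ a labelling}\}\lesssim A+m\log(1+n/m).\tag{5}
$$

Consider the internal nodes that have a marked descendant. Their number is at most
$$\sum_{k<K}\min(2^k,\ell')\le\ell'\{2+\log_2(L/\ell')\}\le8\ell\log_2(2L/\ell).$$
Call such a node a *fork* if both of its sides contain marked leaves, and a *filter* otherwise. A filter gives the label $0$ to one side. It has one of $2p$ *types*, given by its coordinate and the side it retains.

The forks and marked leaves form a binary tree with $2\ell'-1$ vertices. Each vertex is preceded by a possibly empty run of filters. Within a run, we may reorder the filters and keep only the strictest of each type, without changing $\tau$. We list the surviving filters in a fixed order of types.

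The filters are now described by a subset of a set of size $16\ell p$. This subset has at most $\min\{16\ell p,8\ell\log_2(2L/\ell)\}\le16m$ elements, so it can be chosen in at most $(ep/\kappa)^{16m}$ ways. The shape and the fork coordinates can be chosen in at most $(4p)^{\ell'}$ ways. These choices together have logarithm $\lesssim A$.

The reduced tree has at most $20m$ exits, one for each filter and one for each marked leaf. The numbers of points taking the exits determine the routing. Indeed, they determine how many points go left at each node. Subsets of the form $\{z_j<b\}$ are nested, so they are determined by their size, and we can proceed from the root. There are at most $\{e(1+n/m)\}^{20m}$ vectors of exit counts. This proves (5).

We now use the sampling argument of Dudley (1978). Take a maximal family of $M$ labellings that pairwise differ on more than $\alpha n$ points. It is a cover, and we may assume $M\ge3$. Sample $n'=\lceil2\log M/\alpha\rceil$ of the points with replacement. Since $\binom M2e^{-\alpha n'}<1$, some sample distinguishes all pairs. By (5), $y=(\log M)/m$ satisfies
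$$y\lesssim A/m+\log(3/\alpha)+\log(1+y).$$
Absorbing the last term proves the lemma. ∎

The next lemma is the main estimate.

**Lemma A.4 (Offset complexity).** Fix $f_0\in\mathcal F_s$, points $z_1,\dots,z_n\in[0,1]^p$ and $a>0$. For independent 1-sub-Gaussian $\xi_i$,

$$
\mathcal O(a):=\mathbb E\sup_{g\in\mathcal F_s-f_0}\sum_{i=1}^n\{a\xi_ig(z_i)-g(z_i)^2\}\lesssim a^2\bar H(nB^2/a^2).
$$

*Proof.* By scaling, take $B=1$. Put $t=n/a^2$. For any function $f$, let
$$v_f=\big((f-f_0)(z_i)/a\big)_{i\le n},\qquad\Phi(f)=\langle\xi,v_f\rangle-\|v_f\|^2.$$
Then $\mathcal O(a)=a^2\,\mathbb E\sup_{\mathcal F_s}\Phi$.

*Step 1: separating the shared part.* Let $f\in\mathcal F_s$ have matrix $\Gamma$. Let $\beta_j$ be the value taken by more than half of column $j$, or $0$ if there is none. Then $|\beta_j|\le\frac2L\sum_v|\gamma_{vj}|$, so $\|\beta\|_1\le2$.

Column $j$ has at most $2e_j$ entries different from $\beta_j$, because $e_j\ge L/2$ when there is no majority. By (3), there are at most $4s$ such entries in total, and they occupy at most $\ell'$ rows. Hence
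$$f(z)=\beta^\top z+\Delta_{\tau(z)}^\top z$$
for a labelling $\tau$. Here $\Delta_0=0$, and $\Delta\in\mathbb R^{\ell'\times p}$ has at most $4s$ nonzero entries and rows of $\ell_1$-norm at most $3$.

*Step 2: Maurey's sampling.* Replace $\beta$ by the average of $k_0$ independent vectors, each equal to $\|\beta\|_1\operatorname{sign}(\beta_j)$ times the $j$th basis vector with probability $|\beta_j|/\|\beta\|_1$. Zero vectors are left unchanged. For $\Delta$ we have two options:

- (I) leave it unchanged, and put $\Psi=D$ and $w=0$;
- (II) treat each row in the same way with $k$ draws, and put $\Psi=\ell\phi(k)$ and $w=9/k$.

The resulting function $\tilde f$ obeys the same $\ell_1$ bounds. It has mean $f$ and pointwise variance at most $4/k_0+w$. Averaging over the draws gives, for each $\xi$,

$$
\sup_{\mathcal F_s}\Phi\le\sup_{v\in T}\{\langle\xi,v\rangle-\|v\|^2\}+t(4/k_0+w),\tag{6}
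$$

where $T$ consists of $0$ and all possible $v_{\tilde f}$.

*Step 3: chaining.* Let $U=\phi(k_0)+\Psi+A+m\log(1+t/m)$ and $T_R=\{v\in T:\|v\|\le R\}$. We claim that

$$
\log\mathcal N(T_R,\eta)\lesssim U\log(eR/\eta)\qquad\text{for }R\ge\sqrt U,\ 0<\eta\le R.\tag{7}
$$

Apply Lemma A.3 with $\alpha=\min\{1,\eta^2/(144t)\}$. Replacing $\tau$ by a nearest member of the cover moves $v_{\tilde f}$ by at most $6\sqrt{\alpha t}\le\eta/2$. Since $R^2\ge m$, we have $1/\alpha\le144(1+t/m)(R/\eta)^2$. So the cover has log-cardinality $\lesssim U\log(eR/\eta)$.

The $d$-sparse vectors in $\mathbb R^P$ form a union of coordinate subspaces whose dimension and log-number are both $\lesssim d\log(1+P/d)$. For the pair $(\beta,\Delta)$ after Step 2, these quantities are $\lesssim\phi(k_0)+\Psi$. Given the labelling and the subspace, the moved vectors lie in an affine space of dimension $\lesssim U$ and have norm at most $2R$. They can be covered by $(1+8R/\eta)^{CU}$ balls of radius $\eta/2$. This proves (7).

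Let $R_j=2^j\sqrt U$ and $X_j=\sup_{T_{R_j}}\langle\xi,v\rangle\ge0$. Lemma A.1(a) gives $\mathbb EX_j^3\lesssim R_j^3U^{3/2}$. Splitting $T$ into shells and using $(x-b)_+\le x^3/b^2$, we get

$$
\mathbb E\sup_T\{\langle\xi,v\rangle-\|v\|^2\}\le\mathbb EX_0+\sum_{j\ge1}\mathbb E(X_j-R_j^2/4)_+\lesssim U+\sum_{j\ge1}\frac{U^{3/2}}{R_j}\lesssim U.
$$

Insert this into (6). Choose $k_0$ and $k$ by Lemma A.2(a), at $t$ and $t/\ell$ respectively, and take the better of the two options. Since $\ell\log(1+p)\le A$,

$$
\mathcal O(a)/a^2\lesssim h(t)+\min\{\ell h(t/\ell),D\}+A+m\log(1+t/m).\tag{8}
$$

For $K\ge2$, the right side is $H(t)$.

*Step 4: depth one.* Let $K=1$, so that $m\le2$. If $p\ge\log(1+t)$, then $\log(1+t)\le\min(p,\sqrt t)\lesssim h(t)$, and the right side of (8) is again $\lesssim H(t)$. Suppose instead that $p<\log(1+t)\le\sqrt t$, so that $p\lesssim h(t)$.

Sort the points in each leaf of $f_0$ by each coordinate, in both directions. This gives $4p$ fixed sequences. The leaves of $f$ and $f_0$ divide the points into four sets, each an initial segment of one of these sequences. On each set, $f-f_0=\theta^\top z$ with $\|\theta\|\le2$.

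Along one sequence, put $x_i=z_i/a$, $S_k=\sum_{i\le k}\xi_ix_i$ and $V_k=I+\sum_{i\le k}x_ix_i^\top$. The segment of length $k$ contributes to $\Phi$ the amount
$$\theta^\top S_k-\theta^\top V_k\theta+\|\theta\|^2\le4+\tfrac14S_k^\top V_k^{-1}S_k.$$

We use the determinant-doubling device of Abbasi-Yadkori et al. (2011). Divide the indices into epochs on which $\lfloor\log_2\det V_k\rfloor$ is constant. Since $\operatorname{tr}V_k\le p(1+t)$, there are at most $1+p\log_2(1+t)$ epochs.

Let $k'$ end the epoch containing $k$. The eigenvalues of $V_k^{-1}V_{k'}$ are at least $1$ and have product at most $2$. Hence $S_k^\top V_k^{-1}S_k\le2Q_k$, where $Q_k=\|V_{k'}^{-1/2}S_k\|^2$. The process $e^{Q_k/4}$ is a submartingale. For an independent standard Gaussian vector $\zeta$,
$$\mathbb Ee^{Q_{k'}/4}=\mathbb E\exp\big(\zeta^\top V_{k'}^{-1/2}S_{k'}/\sqrt2\big)\le\mathbb Ee^{\|\zeta\|^2/4}=2^{p/2}.$$
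Doob's inequality gives $\mathbb P(\max_{k\le k'}Q_k\ge y)\le2^{p/2}e^{-y/4}$. A union bound over epochs and sequences yields
$$\mathcal O(a)/a^2\lesssim p+\log\big[4p\{1+p\log_2(1+t)\}\big]\lesssim p+\chi(t)\lesssim H(t).$$

*Step 5: the square-root bound.* We have shown $\mathcal O(a)\lesssim a^2H(n/a^2)$ for all $a>0$ and all $K$. Take $a_0=\sqrt{n/A}$. Since $|g|\le2$, Lemma A.2(f) gives
$$a_0\,\mathbb E\sup_g\sum_i\xi_ig(z_i)\le\mathcal O(a_0)+4n\lesssim n.$$
Therefore $\mathcal O(a)\lesssim an/a_0=a^2\sqrt{At}$. ∎

**Lemma A.5 (Summing over noise scales).** Under Assumption M, put $t_k=t(2^k)$. If $t_0\ge A$, then

$$
\sum_{k\ge0}4^k\bar H(t_k)\lesssim W:=\sup_{k\ge0}4^k\min\{t_k,H(t_k)\}.
$$

*Proof.* We have $t_{k+1}\le2^{-\nu-2}t_k$. Let $k_*$ be the last index with $t_k\ge A$. For $k>k_*$, the terms $4^k\sqrt{At_k}$ decrease with ratio at most $2^{1-\nu/2}<1$. Their sum is $\lesssim4^{k_*}A\le W$.

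For $k\le k_*$, Lemma A.2(f) gives $4^kH(t_k)\le5W$. It therefore suffices to show, for each of the four summands $F$ in (4), that $\sum_{k\le k_*}4^kF(t_k)$ is at most a constant times its largest term. This is clear for $F=A$.

Let $F(t)=\min\{\ell h(t/\ell),D\}$. The indices with $F(t_k)\ge D/2$ form an initial segment, on which the terms are within a factor two of the geometric sequence $4^kD$. At any later index, $h(t_k/\ell)<p/2$, so $t_k/\ell\le p^2$ by Lemma A.2(d). Lemma A.2(e) then gives
$$4^jF(t_{k+j})\le2^{(1-\nu/2)j}\sqrt{1+(\nu+2)j}\,F(t_k),$$
which is summable in $j$. The same argument, with $1$ and $p$ in place of $\ell$ and $D$, covers $F=h$.

Finally let $F(t)=m\chi(t/m)$. The sequence $\log(t_k/m)$ is concave, and it is nonnegative for $k\le k_*$. Hence $t_k/m\le(t_{k_*-1}/m)^{k_*-k}$ for $k<k_*$. Since $\chi(x^j)\le j\chi(x)$ for integers $j\ge1$, we get $F(t_k)\le(k_*-k)F(t_{k_*-1})$. The claim follows from $\sum_jj4^{-j}<\infty$. ∎

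### A.3 Proof of Theorem 4.1

Fix $f_0\in\mathcal F_s$, and put $\hat g=\hat f_s-f_0$ and $b=f^*-f_0$. A subscript $i$ denotes evaluation at $Z_i$. Suprema are over $g\in\mathcal F_s-f_0$.

Optimality of $\hat f_s$ gives $\sum\hat g_i^2\le2\sum(\epsilon_i+b_i)\hat g_i$. Multiplying by $4$ and using $8bg-2g^2\le8b^2$, we obtain
$$\sum\hat g_i^2\le\sum(8\epsilon_i\hat g_i-\hat g_i^2)+8\sum b_i^2.$$
Hence

$$
\mathbb E\|\hat g\|_2^2\le16\|b\|_2^2+\frac{E_1+2E_2}{N},\tag{9}
$$

where

$$
E_1=\mathbb E\sup_g\Big\{N\|g\|_2^2-2\sum g_i^2\Big\},\qquad E_2=\mathbb E\sup_g\sum(8\epsilon_ig_i-g_i^2).
$$

We also have $\|\hat g\|_2^2\le4B^2$ and $\|\hat f_s-f^*\|_2^2\le2\|\hat g\|_2^2+2\|b\|_2^2$. It thus suffices to prove $\min\{B^2,(E_1+E_2)/N\}\lesssim\rho_s$. Put $t=NB^2/\sigma^2$, and let $\xi_i$ be independent random signs.

*The term $E_1$.* Let $g_i'$ denote evaluation on an independent copy of the design. By Jensen's inequality, and then by swapping the two copies at random,

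$$
E_1\le\mathbb E\sup_g\sum\Big\{\tfrac32(g_i'^2-g_i^2)-\tfrac12(g_i'^2+g_i^2)\Big\}\le\mathbb E\sup_g\sum(3\xi_ig_i^2-g_i^2).
$$

Since $|g|\le2B$, Lemma A.1(b) lets us replace $3\xi_ig_i^2$ by $12B\xi_ig_i$. Lemma A.4, concavity and $\sigma\ge B$ give $E_1\lesssim B^2\bar H(N)\le\sigma^2\bar H(t)$.

*The term $E_2$ under Assumption C.* Condition on the design, and apply Lemma A.4 to the variables $\epsilon_i/\sigma$ with $a=8\sigma$. This gives $E_2\lesssim\sigma^2H(t)$ and completes this case.

*The term $E_2$ under Assumption M.* If $t_0<A$, then $\rho_s\ge B^2G(1)$ and there is nothing to prove. Suppose $t_0\ge A$. Symmetrizing conditionally on the design gives
$$E_2\le\mathbb E\sup_g\sum(16\xi_i\epsilon_ig_i-g_i^2).$$
Split the sum over the sets
$$I_{-1}=\{i:|\epsilon_i|<\sigma\},\qquad I_k=\{i:2^k\sigma\le|\epsilon_i|<2^{k+1}\sigma\}\quad(k\ge0),$$
and take the supremum separately on each set.

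Given the data, the variables $\xi_i\epsilon_i/(2^{k+1}\sigma)$ with $i\in I_k$ are independent and 1-sub-Gaussian. By Lemma A.4, the set $I_k$ contributes $\lesssim4^k\sigma^2\bar H\big(|I_k|B^2/(4^k\sigma^2)\big)$. We have $|I_{-1}|\le N$, and $\mathbb E|I_k|\le NG(2^k)$ for $k\ge0$. Jensen's inequality therefore yields

$$
E_1+E_2\lesssim\sigma^2\bar H(t)+\sigma^2\sum_{k\ge0}4^k\bar H(t_k).\tag{10}
$$

Finally, $\bar H(t)\le\bar H(t_0)/G(1)$. Lemma A.5 now bounds (10) by a multiple of $\sigma^2W\le N\rho_s$. ∎

### A.4 Proof of Theorem 4.2

A *$(W,\delta)$-packing* consists of a law $Q$ on $\{z\in[0,1]^p:z_1\ge1/2\}$ and $M\ge2$ functions $f_\omega$ in the class (2) with $B=1$, such that
$$\log M\gtrsim W,\qquad\|f_\omega-f_{\omega'}\|_{L_2(Q)}^2\asymp\delta\quad\text{for }\omega\ne\omega'.$$

**Step 1: from packings to risk.** Take the regression functions $\theta Bf_\omega/4\in\mathcal F_s$, where $0<\theta\le1$.

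Under Assumption C, let $Z\sim Q$ and use independent $\mathcal N(0,\sigma^2)$ noise. Put $u=1$ and $q_0=1$.

Under Assumption M, fix $u\ge1$ and put $q_0=G(u)$. With probability $1-q_0$, set $(Z,Y)=(0,0)$. Otherwise draw $Z\sim Q$, and draw $Y\in\{\pm\sigma u/2\}$ with mean $f^*(Z)$. This is possible because $|f^*|\le\sigma u/4$. The noise satisfies $|\epsilon|<\sigma u$, and it is nonzero with probability at most $G(u)$. So Assumption M holds. Two such conditional laws, with means $\mu$ and $\mu'$, have Kullback–Leibler divergence at most their chi-square divergence, which is
$$\frac{(\mu-\mu')^2}{(\sigma u/2)^2-\mu'^2}\le\frac{16(\mu-\mu')^2}{3\sigma^2u^2}.$$

In both cases put $t=NB^2q_0/(\sigma u)^2$. The laws of the sample have pairwise divergences $\lesssim t\theta^2\delta$. The regression functions have squared distances $\asymp q_0B^2\theta^2\delta$. Choose $\theta^2=\min\{1,cW/(t\delta)\}$ with $c$ small, and apply Lemma A.1(c) to the test that selects the function nearest to $\tilde f$. The minimax risk is

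$$
\gtrsim q_0B^2\theta^2\delta\asymp\frac{\sigma^2u^2}{N}\min\{t\delta,W\}.
$$

It remains to find, for each $t>0$ and each summand $F$ of (4), a packing with

$$
\min\{t\delta,W\}\gtrsim\min\{t,F(t)\}.\tag{11}
$$

By (3), the fusion constraint holds whenever $\Gamma$ has identical rows or at most $s$ nonzero entries. In the second case, unused leaves receive zero rows.

Below, *$r$ groups* means that $r$ is a power of two and $z_1$ is uniform on $r$ points of $[1/2,1]$. The first $\log_2r$ levels of the tree separate these points. Words $\omega$ range over a code from Lemma A.1(d).

**Step 2: coefficients.** If $p\le2$, the first two summands of (4) are at most $2A$, so they are covered by the packings for $A$ below.

Let $p\ge3$ and $1\le k\le(p-1)/2$. Form $k$ disjoint blocks of $q=\lfloor(p-1)/k\rfloor\ge2$ coordinates among $2,\dots,p$. Write $z_{c,j}$ for the $j$th coordinate of block $c$. Use $r$ groups, and let the other coordinates be independent fair bits. For $\omega\in[q]^{r\times k}$, put
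$$f_\omega(z)=\frac1k\sum_{c=1}^kz_{c,\omega_{ic}}\quad\text{on group }i.$$
Words at Hamming distance $d$ give squared distance $d/(2rk^2)$. Also $k\log q\gtrsim\phi(k)$. This is therefore an $(r\phi(k),1/k)$-packing whenever the functions belong to the class.

For $r=1$, all rows can be taken identical. So every $k\le k_1=\lfloor(p-1)/2\rfloor$ is allowed. Since $\phi(k_1)\gtrsim p\ge h(t)$, Lemma A.2(b) gives (11) for $F=h$.

Next let $r$ be the largest power of two not exceeding $\ell$, and let $k_1=\lfloor\min\{s/\ell,(p-1)/2\}\rfloor$. For $k\le k_1$ there are $rk\le s$ nonzero coefficients. Moreover $k_1\ge s/(4\ell)$, so $\ell\phi(k_1)\gtrsim D$. Lemma A.2(b), applied at $t/\ell$, gives (11) for the second summand.

**Step 3: splits, for $K\ge2$.** We construct an $(A,1)$-packing, and an $(m\log q,1/q)$-packing for every integer $q\ge2$. The first gives (11) for $F=A$. The second, with $q=\max\{2,\lceil\sqrt{t/m}\rceil\}$, gives
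$$\min\{t/q,m\log q\}\gtrsim m\log(1+t/m),$$
which is (11) for the last summand.

Let $r$ be the largest power of two not exceeding $\min(\ell,L/4)$, so that $\ell/4\le r\le\ell$. The remaining depth $K'=K-\log_2r$ satisfies
$$\max\{2,\log_2(L/\ell)\}\le K'\le\log_2(4L/\ell).$$

Suppose first that $p\ge3$. Put $w=\lfloor\min(K',p-1)/2\rfloor\ge1$, so that $\kappa/6\le w\le\kappa$ and $rw\asymp m$. Form $w$ blocks of $b=\lfloor(p-1)/w\rfloor\ge2$ coordinates among $2,\dots,p$. To draw from $Q$, pick a group $i\in[r]$ and a block $c\in[w]$ uniformly. Set every coordinate outside block $c$, other than $z_1$, to zero. We fill block $c$ in one of two ways.

*Split variables.* Fill the block with independent fair bits. For $\omega\in[b]^{r\times w}$, put
$$f_\omega(z)=z_1\prod_{c=1}^w\mathbf 1\{z_{c,\omega_{ic}}<1/2\}\quad\text{on group }i.$$
Given $(i,c)$, only the factor with index $c$ can vanish. Different symbols $\omega_{ic}$ give conditional squared distance $z_1^2/2\asymp1$. Since $rw\log b\gtrsim A$, this is an $(A,1)$-packing.

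*Thresholds.* Draw $j$ uniformly from $[q]$. Set $z_{c,1}=j/q$ and $z_{c,2}=(q+1-j)/q$, and set the rest of the block to zero. For $\omega\in[q]^{r\times w}$, put
$$f_\omega(z)=z_1\prod_{c=1}^w\mathbf 1\{qz_{c,1}<\omega_{ic}+\tfrac12\}\,\mathbf 1\{qz_{c,2}<q-\omega_{ic}+\tfrac32\}\quad\text{on group }i.$$
Given $(i,c)$, this equals $z_1\mathbf 1\{j=\omega_{ic}\}$. We obtain an $(m\log q,1/q)$-packing.

Both constructions use depth at most $\log_2r+2w\le K$. They have one nonzero coefficient per group, hence at most $s$ in total.

If $p\le2$, then $m\asymp A\asymp r$. Let $z_1$ be uniform on $rq$ points of $[1/2,1]$, divided into $r$ consecutive runs of length $q$. Let $f_\omega$ equal $z_1$ at the $\omega_i$th point of run $i$, and zero at the other points. Two splits isolate a point within its run, so the depth is at most $K$. This is an $(m\log q,1/q)$-packing, and $q=2$ gives an $(A,1)$-packing.

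**Step 4: splits, for $K=1$.** Now $m\le2$ and $A\le2\log(ep)$. For $p\ge3$, Step 2 with $r=k=1$ gives an $(A,1)$-packing. For $p\le2$, the two functions $\pm z_1$ do.

For the last summand, let $z_1$ be uniform on $[1/2,1]$, and choose $b_i$ with $Q(z_1<b_i)=4^{-i}$. For $q\ge2$ and $i\in[q]$, put
$$f_i(z)=2^{i-q}z_1\mathbf 1\{z_1<b_i\}.$$
Each $f_i$ has squared norm at most $4^{-q}$. For $i<i'$, the set $\{b_{i'}\le z_1<b_i\}$ contributes at least $\frac3{16}4^{-q}$ to the squared distance. So this is a $(\log q,4^{-q})$-packing. The choice $q=\max\{2,\lfloor\frac14\log_2t\rfloor\}$ gives $\min\{t4^{-q},\log q\}\gtrsim\chi(t)$, which is (11).

Since $\min\{t,H(t)\}\le\sum_F\min\{t,F(t)\}$, the theorem follows, after taking the supremum over $u$ under Assumption M. ∎

### A.5 Proof of Corollary 4.3

Take $B=\sigma=1$ and $s=Lp$. Then $\ell=m=L$, $D=Lp$ and $A=L\log(ep)$. Concavity and Lemma A.2(c),(d) give
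$$\min\{Lx,H(Lx)\}\asymp L\min\{x,h(x)+\chi(x)\}.$$
Since $\psi=h(\bar n)/\bar n$, the first row follows. Under Assumption M,

$$
\rho_s\asymp\sup_{u\ge1}\frac{u^2}{\bar n}\min\{x_u,h(x_u)+\chi(x_u)\}\le1,\qquad x_u=\frac{\bar nG(u)}{u^2}.\tag{12}
$$

*Gaussian tail.* Put $u_1^2=\log(e+\bar n/p^2)$ and $u_2^2=\log(e+\bar n)$.

For $u\le2u_1$, we have $u^2h(x_u)\le4u_1^2h(\bar n)$. For $u>2u_1$, we have $x_u\le\min(\bar n,p^2)e^{-u^2/4}$, so Lemma A.2(e) gives $u^2h(x_u)\lesssim h(\bar n)$. Likewise, $u^2\chi(x_u)$ is at most $4u_2^2\chi(\bar n)$ for $u\le2u_2$, and at most $u^2e^{-u^2/4}\lesssim1$ otherwise. This proves the upper bound in the second row.

Conversely, $x_{u_1}\gtrsim\min(\bar n,p^2)$, so $\min\{x_{u_1},h(x_{u_1})\}\gtrsim\min\{\bar n,h(\bar n)\}$. Also $x_{u_2}\gtrsim\bar n^{1/3}$, so $\chi(x_{u_2})\gtrsim\chi(\bar n)$. Evaluating (12) at $u_1$ and $u_2$ gives the matching lower bound.

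*Polynomial tail.* Put $\alpha=2/(\nu+2)<1/2$. Then (12) equals
$$\bar n^{\alpha-1}\sup_{0<x\le\bar n}x^{-\alpha}\min\{x,h(x)+\chi(x)\}.$$
The function $x^{-\alpha}\chi(x)$ is bounded and $h(1)\gtrsim1$, so $\chi$ can be dropped. By Lemma A.2(d),(e), the remaining supremum is attained, up to a constant, at $x=\min(\bar n,p^2)$. This gives the third row. ∎

### A.6 Proof of Corollary 4.4

We evaluate rates at $B=\sigma=1$, so that all arguments of $H$ are at most $N$. First we find $s'\in\mathcal S$ with $s'\ge s$ and $\rho_{s'}\le2\rho_s$.

If $s\le N$, choose $s'\in\mathcal S\cap[s,2s]$. Passing from $s$ to $s'$ at most doubles $\ell$, and it does not increase $\kappa$ or $\ell/s$. Hence it at most doubles each term of (4).

If $s>N$, choose $s'=Lp$. When $L>N$, we have $A>N$ for both budgets. When $L\le N$, the two budgets differ only in $D$, which exceeds $N$ for both. In either case $\min\{t,H(t)\}$ is unchanged for $t\le N$.

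Halving the sample at most doubles $\rho_{s'}$. By Theorem 4.1, the candidate $\hat f_{s'}$ therefore has risk $\lesssim\rho_s$.

Now condition on the first half of the data. Then $\hat f_{\rm val}$ is least squares over $M\le\log_2N+3$ functions bounded by $B$. For such a class, the exponential-moment bound for a finite maximum gives
$$\mathcal O(a)\le\min\{\tfrac12a^2\log M,\ 2aB\sqrt{2n\log M}\}.$$
So the conclusion of Lemma A.4 holds with $\bar H(t)=\min\{\log M,\sqrt{t\log M}\}$, and the derivations of (9) and (10) apply with $f_0=\hat f_{s'}$. The remainder is $\lesssim(\log M)/N$ under Assumption C. For the Gaussian marginal tail, it is $\lesssim(\log M)(\log N)/N$.

Both remainders are $\lesssim\rho_s$. Indeed, $\min\{t,H(t)\}\ge\log\{1+\log(1+t)\}$ for all $t$, and in the second case we may take $u^2=\log(e+N)$ in the definition of $\rho_s$. ∎
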